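\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The Corners of Decision Regions and the Inevitability of Typical Instability in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Inevitability of Typical Instability}
\institute{}
\maketitle

\begin{abstract}
Bastounis et al.\ constructed an accurate network with $n$ inputs and $2n$ hidden neurons whose answer, at certain inputs, is reversed by all but a fraction $2^{-n}$ of arbitrarily small perturbations. We ask whether a better choice of weights can remove such inputs, and if not, how large the network has to be. We show that every ReLU network of comparable size with a bounded decision region has inputs of this kind, and we prove matching bounds on how the effect fades with width and depth. Removing it takes $\Theta(n^{3/2})$ neurons with two layers, width $\Theta(n^{1+1/(2L-2)})$ with a fixed number $L$ of layers, and $\Theta(n\log n)$ neurons if the depth is free. Networks of the form used in the original example need $e^{\Theta(n)}$ neurons. The last statement comes from a geometric theorem: for $2n\le N\le 2^n$, the largest possible value of the smallest vertex solid angle of a polytope in $\Real^n$ with at most $N$ facets is $\exp(-\Theta(n/\log(N/n)))$.
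\end{abstract}

\section*{Notation}

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, $\Ball_n(r,y)$ for the closed ball of radius $r$ about $y$, and $\Sph_{n-1}$ for the unit sphere; $t_+=\max\{t,0\}$; $\sign(t)$ is $1$ if $t\ge0$ and $0$ if $t<0$; $\mathcal K_\theta$ consists of the continuous functions which are constant to the left of $\theta$ and strictly monotone to its right; $\xi$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function; $\omega$ is the uniform probability measure on the unit sphere, and $\omega(T)=P(\xi\in T)$ is the solid angle of a cone $T$; $c$ and $C$ are positive absolute constants.

\section{Introduction}

Classifiers trained on high-dimensional data can often be misled by small, carefully chosen changes of their inputs \cite{szegedy,shafahi}, and this may happen even when stable classifiers for the same task exist \cite{bhv}. Random changes are usually far less harmful \cite{fawzi,sutton}. If the decision boundary is flat, isotropic noise changes the answer at most half of the time, even for an input lying on the boundary.

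Bastounis et al.\ \cite{source} showed that neural networks can do much worse. They constructed a network with $2n$ hidden neurons and a family of well-separated distributions such that (i) the network makes no errors, (ii) on about half of the data its instability is \emph{typical}, in that a random perturbation, however small, changes the answer with probability $1-2^{-n}$, and (iii) a stable network exists in the same architecture. Their decision region is a cube, with the unstable data at its vertices. Their stable network encloses a larger cube, so it fails in the same way on other distributions.

This leaves open whether the cube is simply a bad choice. \emph{Does every network which encloses a class have inputs at which instability is typical? How many neurons does it take to have none?}

We answer both questions. Theorem~\ref{thm:relu} shows that, for the best choice of weights in a ReLU network of fixed depth with hidden widths $N_1,\dots,N_{L-1}$, small noise reverses the answer at the worst input with probability $\Phi(\kappa)$, where
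\[
\kappa \ \text{ is of order } \ \sqrt n\,\prod_{l=1}^{L-1}\frac{n}{N_l}.
\]
Theorem~\ref{thm:poly} shows that for networks of the form used in \cite{source}, with $N\le2^n$ neurons, $\kappa$ is of order $\sqrt{n/\ln(N/n)}$ instead. Exponentially typical instability is therefore shared by all networks of the original size which enclose a class, however they were trained.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} contains the theorems, their meaning, and their relation to earlier work, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries, assumptions, and problem settings}\label{sec:prelim}

Throughout, $n\ge3$. A ReLU network with $L\ge2$ layers and architecture $\mathbf N=(N_L=1,N_{L-1},\dots,N_1,N_0=n)$ is a map
\[
f=\sign\circ\phi,\qquad \phi=G^L\sigma G^{L-1}\sigma\cdots\sigma G^1,
\]
where the $G^l:\Real^{N_{l-1}}\to\Real^{N_l}$ are affine and $\sigma(t)=t_+$ acts on each coordinate. The weights and biases are arbitrary real numbers.

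We also consider \emph{polyhedral networks} with $N$ neurons,
\begin{equation}\label{eq:polynet}
f(x)=\sign\Big(\sum_{i=1}^N \big[g_\theta(\theta)-g_\theta((a_i,x)-b_i+\theta)\big]\Big),
\end{equation}
where $g_\theta\in\mathcal K_\theta$ is non-decreasing. Such a network returns $1$ exactly when $(a_i,x)\le b_i$ for all $i$. Both networks constructed in \cite{source} have this form.

The \emph{decision region} of $f$ is the closed set $\Omega_f=\{x\in\Real^n \mid f(x)=1\}$. We call $f$ \emph{enclosing} if $\Omega_f$ is non-empty and bounded. The region need not be convex or connected. Some assumption of this kind is necessary, since a linear classifier has no typical instabilities. For an enclosing $f$ and almost every $u\in\Sph_{n-1}$, the function $(u,\cdot)$ has a unique maximiser on $\Omega_f$. We denote it by $v_f(u)$. It is the most extreme input in direction $u$ that the network accepts.

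For $\zeta$ uniformly distributed in $\Ball_n(\alpha,0)$, let
\[
p_f(x,\alpha)=P\big(f(x+\zeta)\ne f(x)\big).
\]
We define the \emph{typicality index} $\kappa(f)$ by
\[
\Phi(\kappa(f))=\limsup_{\alpha\to0}\ \sup_{x\in\Real^n}p_f(x,\alpha).
\]
A half-space and a ball have index $0$. The cube of \cite{source} has $\Phi(\kappa)=1-2^{-n}$, so its index is asymptotic to $\sqrt{2n\ln2}$. Our problem is to find the smallest index of an enclosing network of a given size.

\section{Main results}\label{sec:main}

\begin{theorem}[Inevitability of typical instability and the cost of removing it]\label{thm:relu}
Let $N_1,\dots,N_{L-1}\ge2n$, put $\varrho=\prod_{l=1}^{L-1}n/N_l$, and suppose that $\varrho\ge2^{-n}$.
\begin{itemize}
\item[(i)] For every enclosing ReLU network $f$ with architecture $\mathbf N$, and all directions $u$ outside a set of measure at most $2^{-n}$,
\begin{equation}\label{eq:lower}
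p_f(v_f(u),\alpha)\ \ge\ \Phi\big(13^{-L}\sqrt n\,\varrho\big)\qquad\text{for every }\alpha>0 .
\end{equation}

\item[(ii)] There is a ReLU network $f$ with architecture $\mathbf N$ whose decision region is convex, lies between $\Ball_n(c,0)$ and $\Ball_n(1,0)$, and satisfies
\[
p_f(x,\alpha)\ \le\ \Phi\big(C\,16^{L}\sqrt n\,\varrho\big)\qquad\text{for all }x\in\Real^n,\ 0<\alpha\le\varrho .
\]

\item[(iii)] Let $U\ge2n$. Over all enclosing ReLU networks with at most $U$ hidden neurons, of any depth and any widths,
\[
\tfrac14\sqrt n\;3^{-U/(n-1)}\ \le\ \inf_f\kappa(f)\ \le\ C\sqrt n\;2^{-U/(16n)} .
\]
\end{itemize}
\end{theorem}

For networks of the form (\ref{eq:polynet}), additional neurons help much less.

\begin{theorem}[Persistence of typical instability in polyhedral networks]\label{thm:poly}
Let $N\ge2n$, and put
\[
\tau=\sqrt{\frac{n}{\ln(N/n)}}\ \text{ if } N\le2^n,\qquad \tau=N^{-1/(n-1)}\ \text{ if } N>2^n .
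\]
\begin{itemize}
\item[(i)] For every enclosing polyhedral network $f$ with $N$ neurons, and all directions $u$ outside a set of measure at most $e^{-n/5}$,
\[
p_f(v_f(u),\alpha)\ge\Phi(c\tau)\qquad\text{for every }\alpha>0 .
\]
\item[(ii)] There is an enclosing polyhedral network with $N$ neurons and $\kappa(f)\le C\tau$.
\end{itemize}
In geometric terms, every polytope in $\Real^n$ with at most $N$ facets has a vertex of solid angle at most $\Phi(-c\tau)$, and there is such a polytope whose solid angles are all at least $\Phi(-C\tau)$.
\end{theorem}

Theorem~\ref{thm:relu} extends the learning scenario of \cite{source} from one network to all enclosing ones.

\begin{corollary}\label{cor}
Let $f$ be any network as in Theorem~\ref{thm:relu}(i) with $\Omega_f\subset(-1,1)^n$. There are uncountably many distributions on $[-1,1]^n\times\{0,1\}$, with classes a fixed positive distance apart, for which the following hold.
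\begin{itemize}
\item[a)] The network $f$ is correct with probability $1$.
\item[b)] For $t\in(0,1/2)$, with probability at least $1-e^{-2t^2M}$, at least $(1/2-t)M$ of $M$ independent samples obey the bound (\ref{eq:lower}). One random perturbation reverses the answers at any given $m$ of them with probability at least $1-m\,\Phi(-13^{-L}\sqrt n\,\varrho)$.
\item[c)] Every sufficiently small increase of the output bias gives a network which is correct on a neighbourhood of the support of each class.
\end{itemize}
\end{corollary}

All proofs are in the Appendix.

\subsection{Interpretation of results}

Statement (i) of Theorem~\ref{thm:relu} says that at fixed depth and width $O(n)$, only an exponentially small fraction of perturbations of $v_f(u)$ preserve the answer. Changing the weights can alter the base of the exponential $2^{-n}$ in \cite{source}, but the exponential remains. Moreover, such inputs are found in nearly every direction.

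Statement (ii) shows that the bound has the correct order at every fixed depth. Its range of radii is essentially the largest possible. Indeed, let $v\ne0$ be a point of largest norm in $\Omega_f\subset\Ball_n(1,0)$. Then $v+\zeta\in\Omega_f$ forces $-2(v,\zeta)\ge\|\zeta\|^2$. Since $\|\zeta\|\ge\alpha/2$ with probability $1-2^{-n}$, estimate (\ref{eq:cap}) below gives $p_f(v,\alpha)\ge\Phi(\alpha\sqrt n/8)-2^{-n}$ for $\alpha\le1$.

Now fix any level in $(1/2,1)$, for example $0.51$ or $0.99$, and require that small noise never changes the answer with a higher probability. The theorems give the following necessary and sufficient sizes as $n\to\infty$. The implied constants depend on the level and, in the third row, on $L$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Enclosing networks & Order of least index & Size required\\
\hline
Polyhedral, $N$ neurons & $\tau$ & $N=e^{\Theta(n)}$\\
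ReLU, two layers, width $N$ & $n^{3/2}/N$ & $N=\Theta(n^{3/2})$\\
ReLU, $L$ layers, width $N$ & $\sqrt n\,(n/N)^{L-1}$ & $N=\Theta(n^{1+1/(2L-2)})$\\
ReLU, any depth, $U$ neurons & $\sqrt n\,e^{-\Theta(U/n)}$ & $U=\Theta(n\log n)$\\
\hline
\end{tabular}
\end{center}

In particular, no depth makes $O(n)$ neurons sufficient.

As in \cite{source}, the unstable inputs lie on the decision boundary and the distributions in Corollary~\ref{cor} are matched to the network. For fixed $\alpha$ the function $p_f(\cdot,\alpha)$ is continuous on $\Omega_f$, so nearby points of $\Omega_f$ behave similarly. The theorems determine what can be promised without knowing the distribution. They do not assert that a given data set visits these points.

\subsection{Discussion}

\subsubsection{Solid angles of polytopes}

The closest earlier result is the bound of Karasev, Kyn\v{c}l, Pat\'ak, Pat\'akov\'a and Tancer \cite{kkppt} on the smallest solid angle of a simplex. They choose a large normal cone and apply the polarity inequality of Gao, Hug and Schneider \cite{ghs}. Akopyan and Karasev \cite{ak} treat simplices and regular solids in dimensions three and four. Our proof of Theorem~\ref{thm:relu}(i) combines the argument of \cite{kkppt} with a standard layer-by-layer count of linear pieces \cite{raghu}. The main work is to show that ReLU networks attain the resulting bound. For this we apply Yarotsky's approximation of the square \cite{yarotsky} to the coordinates of a Kashin subspace \cite{kashin}.

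For polytopes with $N$ facets that argument is far from sharp. Combined with the upper bound theorem \cite{mcmullen}, it gives a solid angle at most $\exp(-cn^2/N)$, which stops tending to zero at $N=n^2$. By Theorem~\ref{thm:poly}, the correct value there is $\exp(-\Theta(n/\log n))$. The proof rests on Lemma~\ref{lem:sparse}, which shows that the polar of a cone with a large solid angle consists of nearly sparse combinations of its generators. It uses cuts through the centre of gravity \cite{grunbaum,lv} and Maurey's sampling argument \cite{pisier}. The scale $\sqrt{n/\ln(N/n)}$ is familiar from volume estimates for polytopes \cite{carlpajor}.

\subsubsection{Approximation and overparameterisation}

Known lower bounds on the size of robust models come from fitting many noisy labels \cite{bubeck} or from placing the boundary in a narrow gap \cite{khoury}. Ours involve neither a sample size nor a gap. For any fixed $\varepsilon>0$, almost Euclidean subspaces of $\ell_1$ \cite{flm} give a two-layer network with $O(n)$ neurons whose region is within a factor $1+\varepsilon$ of a ball. By Theorem~\ref{thm:relu}(i), this region still has corners of exponentially small solid angle.

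\subsubsection{Randomised smoothing}

Our lower bounds hold for every rotation-invariant noise without an atom at zero; see (\ref{eq:key}). Suppose that Gaussian noise with standard deviation $s$ in each coordinate produces a label with probability $p>1/2$. Randomised smoothing then certifies that label within radius $s\,\Phi^{-1}(p)$ \cite{cohen}. Hence at $v_f(u)$ it certifies the label \emph{opposite} to that of $f$, within radius at least $13^{-L}\varrho\, s\sqrt n$. At fixed depth and linear width, this is proportional to the length of the noise vector itself. Smoothing is known to shrink bounded regions \cite{mohapatra}. Our bound measures this effect in terms of the architecture, at every noise level.

\subsubsection{Other activations and unbounded regions}

A continuous piecewise linear activation with $b\ge1$ breakpoints is an affine combination of $b+1$ ReLUs. Theorem~\ref{thm:relu}(i) therefore covers it once the widths are multiplied by $b+1$. Smooth activations behave differently. Let $g$ be the logistic sigmoid and $F(x)=\sum_j[g(x_j+1)-g(x_j-1)]$. For $t$ slightly below $F(0)$, the region $\{F\ge t\}$ is bounded and $\nabla F\ne0$ on its boundary. So $2n$ sigmoidal neurons achieve index $0$.

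If $\Omega_f$ merely has a bounded connected component, the proof of Theorem~\ref{thm:relu}(i) applies to that component, for all $\alpha$ below its distance from the rest of $\Omega_f$. This includes every ReLU network which accepts a point and rejects a sphere around it.

\section{Conclusion}\label{sec:concl}

A piecewise linear network which encloses a class has corners, and its size determines how blunt they can be made. The typical instability found in \cite{source} is unavoidable at the size considered there. It can be removed with $\Theta(n^{3/2})$ neurons in one hidden layer, or with $\Theta(n\log n)$ neurons in a deep network.

The bounds in Theorem~\ref{thm:relu}(i) and (ii) differ by a factor exponential in $L$, and we have not found the sharp constant in the $n\log n$ law. We also do not know whether the cube has the largest minimal solid angle among polytopes with $2n$ facets. If it does, the probability $1-2^{-n}$ of \cite{source} is exactly the best that an enclosing polyhedral network of that size can achieve.

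\appendix
\section{Appendix}

\subsection{Auxiliary facts}

We use the elementary bounds $\frac14e^{-t^2}\le\Phi(-t)\le e^{-t^2/2}$ and $\Phi(-t)\ge\frac12-t/\sqrt{2\pi}$, valid for $t\ge0$.

For a point $v$ of a polytope $\Pi$, let $T_v$ be the cone generated by $\Pi-v$. Its polar $T_v^\circ=\{u\mid(u,h)\le0\text{ for all }h\in T_v\}$ consists of those $u$ for which $v$ maximises $(u,\cdot)$ on $\Pi$. Suppose that the convex hull of $\Omega_f$ is a polytope and $v$ is one of its vertices. Then $f(v)=1$ and $\Omega_f\subset v+T_v$, so
\begin{equation}\label{eq:key}
p_f(v,\alpha)\ge1-\omega(T_v)\qquad\text{for every }\alpha>0 .
\end{equation}
Only the uniformity of the direction of $\zeta$ is used here. Note also that if $\Omega_f$ is convex and $x\notin\Omega_f$, a separating hyperplane gives $p_f(x,\alpha)\le1/2$. In the constructions we therefore only need to consider $x\in\Omega_f$.

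\begin{lemma}[cf.\ \cite{ghs,kkppt}]\label{lem:narrow}
Let $T\subset\Real^n$ be a closed convex cone and $s\in(0,1)$. If $\omega(T^\circ)\ge s^{n-1}/2$, then $\omega(T)\le\Phi(-s\sqrt n/2)$.
\end{lemma}

\begin{proof}
A cap of angular radius $\vartheta=\arcsin s$ has measure
\[
\frac12\,\frac{\int_0^s t^{n-2}(1-t^2)^{-1/2}\,dt}{\int_0^1 t^{n-2}(1-t^2)^{-1/2}\,dt}\le\frac{s^{n-1}}2,
\]
as the substitution $t=st'$ shows. L\'evy's isoperimetric inequality (see \cite{flm}) states that among sets of given measure, caps have the smallest neighbourhoods of each radius. So the open $\pi/2$-neighbourhood of $T^\circ\cap\Sph_{n-1}$ has at least the measure of a cap of radius $\vartheta+\pi/2$. It is disjoint from $T$, and hence $\omega(T)\le\omega\{u_1\ge s\}$.

The latitude $\arcsin u_1$ has density proportional to $\cos^{n-2}t$ on $[-\pi/2,\pi/2]$. Its ratio to $e^{-(n-2)t^2/2}$ decreases in $|t|$, so its upper tails are at most those of a centred normal variable of variance $1/(n-2)$. Since $\arcsin s\ge s$ and $n-2\ge n/4$,
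\begin{equation}\label{eq:cap}
\omega\{u_1\ge s\}\le\Phi(-s\sqrt n/2).
\end{equation}
This proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:wide}
Let $K\subset\Real^d$ be compact and convex with $0\notin K$, and let $h_K(y)=\max_{a\in K}(a,y)$. Then
\[
\omega\{y\mid h_K(y)\le0\}\ \ge\ \Phi\Big(-\frac{E\,h_K(\xi)}{\dist(0,K)}\Big).
\]
\end{lemma}

\begin{proof}
Let $a$ be the point of $K$ nearest to $0$, and put $e=a/\|a\|$. Then $h_K(-e)=-\|a\|$. Write $\xi=-te+\xi'$, where $t$ is standard normal and $\xi'\perp e$ is independent of $t$. We have $h_K(\xi')\ge(a,\xi')=0$. For $t\ge0$, sublinearity gives $h_K(\xi)\le-t\|a\|+h_K(\xi')$. Therefore
\[
P(h_K(\xi)\le0)\ge E\,\Phi\big(-h_K(\xi')/\|a\|\big)\ge\Phi\big(-E\,h_K(\xi')/\|a\|\big),
\]
because $s\mapsto\Phi(-s)$ is convex on $[0,\infty)$. Finally, $E\,h_K(\xi')\le E\,h_K(\xi)$ by Jensen's inequality in $t$. \qed
\end{proof}

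Taking $K=\Ball_n(s,-e_1)$ gives
\begin{equation}\label{eq:capbelow}
\omega\{u_1\ge s\}\ge\Phi(-2s\sqrt n)\qquad\text{for }0\le s\le1/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:relu}}

\subsubsection{Proof of statement (i) of the theorem}

Partition $\Real^n$ into cells according to whether the input of each hidden neuron is negative, zero or positive. By induction over the layers, each cell is convex and relatively open, and all neurons and $\phi$ are affine on it. A family of $N_l$ affine functions on a space of dimension at most $n$ has at most $\sum_{j\le n}2^j\binom{N_l}{j}\le(2eN_l/n)^n$ sign vectors. So the number of cells is at most
\[
V=\big((2e)^{L-1}/\varrho\big)^n .
\]

Let $v$ be an extreme point of the convex hull of $\Omega_f$. Then $v\in\Omega_f$, and $v$ is not the midpoint of a segment in $\Omega_f$. Its cell cannot contain a segment through $v$ on which $\phi$ is constant, so the cell has dimension at most one. If the dimension is one, $v$ must be the only zero of $\phi$ in the cell. Each cell thus contains at most one extreme point, and the convex hull is a polytope with at most $V$ vertices.

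Discard the null set of directions without a unique maximiser. Discard also all normal cones $T_v^\circ$ of vertices with $\omega(T_v^\circ)<2^{-n}/V$. The discarded set has measure at most $2^{-n}$. For any other $u$, Lemma~\ref{lem:narrow} applies to the vertex $v_f(u)$ with $s=\frac12V^{-1/(n-1)}$. By (\ref{eq:key}),
\begin{equation}\label{eq:V}
p_f(v_f(u),\alpha)\ge\Phi\big(\tfrac14\sqrt n\,V^{-1/(n-1)}\big).
\end{equation}
We have $n/(n-1)\le3/2$, $(2e)^{3/2}<13$, and $\varrho^{1/(n-1)}\ge2^{-3/2}>1/3$. Hence $V^{-1/(n-1)}\ge13^{-(L-1)}\varrho/3$, and (\ref{eq:lower}) follows.

\subsubsection{Proof of statement (ii) of the theorem}

Put $r_l=\max\{1,\lfloor N_l/(8n)\rfloor\}$ and $q=\prod_{l=1}^{L-1}r_l$. Since $N_l/(16n)\le r_l\le N_l/n$, we have $\varrho\le1/q\le16^{L-1}\varrho$. It suffices to construct a network with a region of the required shape and with
\begin{equation}\label{eq:goal}
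p_f(x,\alpha)\le\Phi(C\sqrt n/q)\qquad\text{for }x\in\Omega_f,\ 0<\alpha\le1/q .
\end{equation}
The assumption $\varrho\ge2^{-n}$ will not be used. Part 1 fixes the coordinates and treats bounded $q$, part 2 builds the network, and part 3 estimates its corners.

{\it Proof of statement (ii), part 1}. Kashin's theorem \cite{kashin} provides an absolute constant $c_0\in(0,1]$ such that, whenever $n\le3m/4$, the space $\Real^m$ has an $n$-dimensional subspace on which $\|\cdot\|_1\ge c_0\sqrt m\,\|\cdot\|$. Take $m=2n-2$ and identify $\Real^n$ isometrically with this subspace. We obtain linear forms $t_i(x)=(a_i,x)$ with
\begin{equation}\label{eq:kashin}
\sum_{i=1}^m t_i(x)^2=\|x\|^2,\qquad c_0\sqrt m\,\|x\|\le\sum_{i=1}^m|t_i(x)|\le\sqrt m\,\|x\| .
\end{equation}

Suppose that $q<6/c_0^2$. Take $f=\sign(c_0\sqrt m-\sum_i|t_i|)$. The sum $\sum_i|t_i|$ is a linear combination of the $2n$ neurons $(t_i)_+$ and $(\pm\sum_it_i)_+$. Being non-negative, it can be carried through each later layer by one neuron. The region $\Omega_f$ is convex and lies between $\Ball_n(c_0,0)$ and $\Ball_n(1,0)$. For $x\in\Omega_f$ and $\alpha\le1$, the set $x+\frac\alpha2(\Omega_f-x)$ lies in $\Omega_f\cap\Ball_n(\alpha,x)$. Hence
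\[
1-p_f(x,\alpha)\ge(c_0/2)^n\ge\Phi\big(-\sqrt{2n\ln(2/c_0)}\big).
\]
As $q$ is bounded, this gives (\ref{eq:goal}). From now on, $q\ge6/c_0^2$.

{\it Proof of statement (ii), part 2}. Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. For an integer $k\ge1$, define
\[
z_k(t)=\dist\big(k\min\{|t|,1\},\,2\mathbb Z\big)\in[0,1],\qquad \psi_k=H+k^{-2}(z_k-z_k^2).
\]
On $[-1,1]$, the function $\psi_k$ is the piecewise linear interpolant of $t^2$ at the points $j/k$. Elsewhere it equals $H$. Thus $\psi_k$ is even, convex and non-negative, and $2|t|-1\le\psi_k(t)\le2|t|$. The definitions give
\begin{equation}\label{eq:recursion}
z_{kr}=z_r\circ z_k,\qquad \psi_{kr}=\psi_k-k^{-2}\big(z_k-\psi_r\circ z_k\big).
\end{equation}

Put $F_k(x)=\sum_i\psi_k(t_i(x))$. We show that $F_q$ is computed by the architecture $\mathbf N$. Since $q>1$, some hidden layer has width at least $8n$. Let $l_0$ be the first such layer.
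\begin{itemize}
\item Each layer $l<l_0$ has $r_l=1$. It carries $x$ in the $2n$ neurons $(\pm x_j)_+$.
\item Layer $l_0$, with $r=r_{l_0}$, contains $(\pm t_i-j/r)_+$ for $0\le j\le r$. These are $2(r+1)m\le8nr\le N_{l_0}$ neurons. The functions $F_r$ and $z_r(t_i)$ are linear combinations of them.
\item Suppose that $F_k$ and all $z_k(t_i)$ are linear combinations of the neurons in layer $l-1$, and let $r=r_l$. Layer $l$ contains $(F_k)_+=F_k$ and $(z_k(t_i)-j/r)_+$ for $0\le j<r$. These are $mr+1\le N_l$ neurons. By (\ref{eq:recursion}), $F_{kr}$ and all $z_{kr}(t_i)$ are linear combinations of them.
\end{itemize}

Let $K=\{F_q\le m\}$ and $R=\sqrt m/c_0$. The set $K$ is convex. By (\ref{eq:kashin}) and the bounds on $\psi_q$, it lies between $\Ball_n(\sqrt m/2,0)$ and $\Ball_n(R,0)$. We take
\[
f(x)=\sign\big(m-F_q(Rx)\big).
\]
Then $\Omega_f=K/R$ lies between $\Ball_n(c_0/2,0)$ and $\Ball_n(1,0)$.

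{\it Proof of statement (ii), part 3}. We work with $K$, so the perturbations $h$ have norm at most $R\alpha\le R/q$. The right derivative $\psi_q'$ differs from $H'$ by at most $1/q$, and $H'$ is $2$-Lipschitz. Therefore
\[
\psi_q(t+s)\le\psi_q(t)+\psi_q'(t)s+s^2+2|s|/q\qquad\text{for all }t,s\in\Real .
\]
Let $x$ be a boundary point of $K$, so that $F_q(x)=m$, and put $y=\sum_i\psi_q'(t_i(x))a_i$. Summing over $i$ and using (\ref{eq:kashin}), we get
\[
F_q(x+h)\le m+(y,h)+\|h\|^2+\frac{2\sqrt m}{q}\|h\|\le m+(y,h)+\frac{3R}{q}\|h\| .
\]
The vector $y$ is a subgradient of $F_q$ at $x$. Hence $(y,x)\ge F_q(x)-F_q(0)=m$, and $\|y\|\ge m/R$. It follows that $x+h\in K$ whenever
\[
\Big(-\frac{y}{\|y\|},\frac{h}{\|h\|}\Big)\ge\frac{3R^2}{qm}=\frac{3}{c_0^2q}.
\]
The last quantity is at most $1/2$. By (\ref{eq:capbelow}), at least a fraction $\Phi(-6\sqrt n/(c_0^2q))$ of the ball $\Ball_n(R\alpha,x)$ lies in $K$.

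By the Brunn--Minkowski inequality, $x\mapsto\mathrm{vol}(K\cap\Ball_n(R\alpha,x))^{1/n}$ is concave on $K$. Its minimum is thus attained on the boundary, and the same bound holds for all $x\in K$. This proves (\ref{eq:goal}).

\subsubsection{Proof of statement (iii) of the theorem}

A network with at most $U$ hidden neurons has at most $3^U$ cells. So (\ref{eq:V}) holds with $V=3^U$, which gives the lower bound. For the upper bound, use $\lfloor U/(16n)\rfloor$ hidden layers of width $16n$, or one of width $2n$ if $U<16n$. Then $q=2^{\lfloor U/(16n)\rfloor}$, and (\ref{eq:goal}) applies. \qed

\subsection{Proof of Theorem \ref{thm:poly}}

\subsubsection{Proof of statement (i) of the theorem}

We may delete the neurons with $a_i=0$ and assume that $\|a_i\|=1$. Let $v$ be a vertex of the polytope $\Omega_f$, and let $I=\{i\mid(a_i,v)=b_i\}$. Then $T_v=\{h\mid(a_i,h)\le0,\ i\in I\}$, and $T_v^\circ$ is generated by the $a_i$ with $i\in I$. By (\ref{eq:key}), it suffices to show that $\omega(T_v)\le\Phi(-c\tau)$ for $v=v_f(u)$.

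{\it Proof of statement (i), part 1}. The main step is the following lemma, whose bound depends on neither the dimension nor the number of inequalities.

\begin{lemma}\label{lem:sparse}
Let $a_i$, $i\in I$, be finitely many non-zero vectors, and let $T=\{h\mid(a_i,h)\le0,\ i\in I\}$. Suppose that $\omega(T)\ge e^{-k}$, where $k\ge1$. Then every unit vector $u\in T^\circ$ lies within distance $1/2$ of the linear span of at most $207k$ of the $a_i$.
\end{lemma}

\begin{proof}
For $J\subset I$, let $T(J)$ be the cone defined by the inequalities indexed by $J$. Start with $J=\emptyset$. As long as some $i\in I$ satisfies $\omega(T(J\cup\{i\}))\le\frac56\omega(T(J))$, add it to $J$. Since $T\subset T(J)$, the process stops with $|J|\le k/\ln(6/5)\le6k$.

Let $h$ be a standard Gaussian vector conditioned on $T(J)$, and put $\mu=-Eh$. The stopping rule gives
\begin{equation}\label{eq:stop}
P\big((a_i,h)>0\big)<1/6\qquad\text{for all }i\in I .
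\end{equation}
By Jensen's inequality,
\[
e^{\|\mu\|^2}\le E\,e^{-(\mu,h)}\le e^kE\,e^{-(\mu,\xi)}=e^{k+\|\mu\|^2/2},
\]
so $\|\mu\|\le\sqrt{2k}$.

Let $W$ be the span of the $a_j$, $j\in J$, and write $y^\perp$ for the projection of $y$ onto $W^\perp$. The conditioning involves only the component in $W$. Hence $h^\perp$ is standard Gaussian on $W^\perp$ and independent of that component. So $X=(a_i,h)$ has standard deviation $s_i\ge\|a_i^\perp\|$.

As a marginal of a log-concave distribution, $X$ has a log-concave density. Every such variable exceeds its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation \cite[Section 5]{lv}. Thus
\[
P(X>EX+s_i/5)\ge1/e-1/5>1/6 .
\]
Comparison with (\ref{eq:stop}) shows that $EX+s_i/5<0$. In other words,
\[
\|a_i^\perp\|\le5\,(a_i,\mu)\qquad\text{for all }i\in I .
\]
Write $u=\sum_iy_ia_i$ with $y_i\ge0$. Then
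\[
\Lambda:=\sum_iy_i\|a_i^\perp\|\le5\,(u,\mu)\le5\sqrt{2k}.
\]

If $\Lambda=0$, then $u\in W$ and we are done. Otherwise let the random vector $Y$ equal $\Lambda a_i^\perp/\|a_i^\perp\|$ with probability $y_i\|a_i^\perp\|/\Lambda$. Then $EY=u^\perp$ and $\|Y\|=\Lambda$. The average of $\lceil200k\rceil$ independent copies of $Y$ has mean squared distance at most $50k/(200k)=1/4$ from $u^\perp$. Fix an outcome at distance at most $1/2$. The span of $W$ and the sampled $a_i$ contains this average and also $u-u^\perp$. It is therefore within $1/2$ of $u$, and it uses at most $6k+201k$ vectors. \qed
\end{proof}

{\it Proof of statement (i), part 2}. Put $\lambda=\ln(N/n)\ge\ln2$ and $k=n/(20700\lambda)$. Suppose first that $N\le2^n$ and $k\ge2$. Let $r=\lfloor207k\rfloor\le n/(100\lambda)$.

Fix a subspace of dimension $j\le r$, and let $X$ and $Y$ be the squared norms of the components of $\xi$ in it and orthogonal to it. The vector $\xi/\|\xi\|$ is within $1/2$ of the subspace exactly when $X\ge3Y$. This has probability at most
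\[
E\,e^{(X-3Y)/4}=2^{j/2}(5/2)^{-(n-j)/2}\le5^{r/2}(2/5)^{n/2}.
\]
Take a union bound over the at most $(eN/r)^r$ choices of $r$ normals. By Lemma~\ref{lem:sparse}, the directions $u$ with $\omega(T_{v_f(u)})\ge e^{-k}$ have measure at most $(7N/r)^r(2/5)^{n/2}$. The function $t\mapsto t\ln(7N/t)$ increases on $(0,N]$, so
\[
r\ln\frac{7N}{r}\le\frac{n}{100\lambda}\big(\lambda+\ln(700\lambda)\big)\le\frac{n}{100}(2+2\ln700)<\frac n4 .
\]
The measure is therefore at most $e^{n/4}(2/5)^{n/2}\le e^{-n/5}$. For all other directions, since $k\ge2$,
\[
\omega(T_{v_f(u)})<e^{-k}\le\tfrac14e^{-k/4}\le\Phi(-\sqrt k/2).
\]
As $k=\tau^2/20700$, this is the required bound.

{\it Proof of statement (i), part 3}. In the remaining cases $\tau\le CN^{-1/(n-1)}$. For $N>2^n$ this holds by definition. For $N\le2^n$ and $k<2$, the value $\tau$ is bounded and $N^{-1/(n-1)}\ge2^{-3/2}$.

Let $\vartheta=\frac12N^{-1/(n-1)}$. The caps of angular radius $\vartheta$ about the $a_i$ have total measure at most $N\vartheta^{n-1}/2=2^{-n}$. Take $u$ outside these caps, and let $v=v_f(u)$. If all normals active at $v$ lay in the cap about one of them, then so would $u$, because a cap of this radius generates a convex cone. Hence two active normals make an angle greater than $\vartheta$. Their two inequalities alone give
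\[
\omega(T_v)\le\frac{\pi-\vartheta}{2\pi}\le\Phi\big(-\vartheta/\sqrt{2\pi}\big),
\]
which completes the proof of (i).

\subsubsection{Proof of statement (ii) of the theorem}

We first construct a polytope with nearly flat corners and exponentially many facets, and then take products of such polytopes.

\begin{lemma}\label{lem:kuhn}
Let $D=3000$. For every $d\ge2$ and $\varepsilon\in(0,1]$, there is a polytope in $\Real^d$ with at most $(D/\varepsilon)^{d-1}$ facets whose vertex solid angles are all at least $\Phi(-2\varepsilon)$.
\end{lemma}

\begin{proof}
We use Kuhn's triangulation of $\Real^d$ \cite{kuhn}. Its simplices are
\[
z+\{y\mid1\ge y_{\pi(1)}\ge\dots\ge y_{\pi(d)}\ge0\},
\]
where $z\in\mathbb Z^d$ and $\pi$ is a permutation. The vertices of this simplex are $z+e_{\pi(1)}+\dots+e_{\pi(j)}$, $0\le j\le d$.

Let $\chi$ be the piecewise linear interpolant of $t^2$ at the integers, so that $t^2\le\chi(t)\le t^2+1/4$. Put $R=\sqrt d/\varepsilon$ and
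\[
\Psi(x)=\sum_i\chi(x_i)+\eta\sum_{i<j}\chi(x_i-x_j),\qquad Q=\{\Psi\le R^2\}.
\]
Here $\eta>0$ is so small that the second term is at most $d/4$ on $\Ball_d(R,0)$. The function $\Psi$ is convex, and it is affine on each Kuhn simplex. The set $Q$ is a polytope with $0$ in its interior. On its boundary $R^2-d/2\le\|x\|^2\le R^2$, so
\begin{equation}\label{eq:shell}
\max\{R/2,\,R-\sqrt d\}\le\|x\|\le R .
\end{equation}
We show that the polar polytope $\Pi=\{y\mid(x,y)\le1\text{ for all }x\in Q\}$ has the stated properties.

The facets of $\Pi$ correspond to the vertices of $Q$. Apply the extreme point argument from the proof of Theorem~\ref{thm:relu}(i) to the relatively open faces of the triangulation. It shows that distinct vertices of $Q$ lie in distinct faces of dimension at most one. Each such face has endpoints $z$ and $z+w$, with $z\in\mathbb Z^d$ and $w\in\{0,1\}^d$. By (\ref{eq:shell}), the unit cube centred at $z$ lies in the shell $R-3\sqrt d\le\|x\|\le R+2\sqrt d$. The unit ball has volume at most $(5/\sqrt d)^d$, and $R+2\sqrt d\le3R$. So the number of vertices of $Q$ is at most
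\[
2^d\cdot5\sqrt d\cdot d\,(3R)^{d-1}(5/\sqrt d)^d=50d\,(30/\varepsilon)^{d-1}\le(D/\varepsilon)^{d-1}.
\]

Each vertex $v$ of $\Pi$ corresponds to a facet $K$ of $Q$, and $T_v=\{y\mid h_K(y)\le0\}$. We claim that $K$ lies in a single Kuhn simplex. Since $\Psi$ is constant on $K$, each of its convex summands is affine there. Hence each of the forms $x_i$ and $x_i-x_j$ maps $K$ into a closed interval between consecutive integers. So $K\subset z+[0,1]^d$ for some $z\in\mathbb Z^d$, and with $y=x-z$, no difference $y_i-y_j$ takes both signs on $K$. In particular, a difference which vanishes at a relative interior point of $K$ vanishes on all of $K$. An ordering of the coordinates $y_i$ at such a point is therefore valid throughout $K$, which proves the claim.

Let $S_0=0,S_1,\dots,S_d$ be a random walk with standard Gaussian steps. The claim and L\'evy's maximal inequality $P(\max_jS_j\ge t)\le P(|S_d|\ge t)$ give
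\[
E\,h_K(\xi)\le E\max_{0\le j\le d}S_j\le E|S_d|\le\sqrt d .
\]
By (\ref{eq:shell}), $\dist(0,K)\ge R/2$. Lemma~\ref{lem:wide} now yields $\omega(T_v)\ge\Phi(-2\varepsilon)$. \qed
\end{proof}

If $N\ge D^{n-1}$, apply Lemma~\ref{lem:kuhn} with $d=n$ and $\varepsilon=DN^{-1/(n-1)}=D\tau$.

Otherwise let $d$ be the largest integer with $D^{d-1}\le N/n$. Then $1\le d\le n$ and $d>\lambda/\ln D$, where again $\lambda=\ln(N/n)$. Split the coordinates into $k=\lceil n/d\rceil\le2n/d$ blocks of size at most $d$. In each block take the polytope of Lemma~\ref{lem:kuhn} with $\varepsilon=1$, or a segment if the block has size one. Each factor has at most $N/n$ facets, so the product has at most $N$. Solid angles multiply under orthogonal products. Every vertex angle of the product is thus at least
\[
\Phi(-2)^k\ge e^{-4k}\ge\Phi(-\sqrt{8k}),\qquad\text{where }k\le2n\ln D/\lambda .
\]
For $N\le2^n$ this is at least $\Phi(-C\tau)$. The same holds for $2^n<N<D^{n-1}$, since then $n/\lambda\le4$ and $\tau\ge1/D$.

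In all cases we have a polytope $\Pi$ with at most $N$ facets and vertex angles at least $\Phi(-C\tau)$. It is the region of a network (\ref{eq:polynet}). For any $w\in\Pi$, the cone $T_w$ contains $T_v$ for each vertex $v$ of the smallest face containing $w$. By compactness, $\Pi$ is covered by finitely many balls $\Ball_n(s_j,w_j)$, with $w_j\in\Pi$ and $s_j>0$, such that $\Ball_n(2s_j,w_j)$ meets only those facet hyperplanes which pass through $w_j$. If $\alpha\le\min_js_j$ and $x\in\Pi\cap\Ball_n(s_j,w_j)$, then
\[
x+\big(T_{w_j}\cap\Ball_n(\alpha,0)\big)\subset\Pi .
\]
Hence $p_f(x,\alpha)\le\Phi(C\tau)$ for all $x$ and all sufficiently small $\alpha$. \qed

\subsection{Proof of Corollary \ref{cor}}

Give each label probability $1/2$. For label $1$, draw $u$ uniformly from the directions satisfying (\ref{eq:lower}) and take the input $v_f(u)$. For label $0$, use any distribution on the boundary $\Gamma$ of $[-1,1]^n$. There are uncountably many choices, and the disjoint compact sets $\Omega_f$ and $\Gamma$ are a positive distance apart.

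Part a) holds by construction. Part b) follows from Hoeffding's inequality for the number of labels equal to $1$, and from a union bound over the $m$ points. For part c), let $0<b<-\max_\Gamma\phi$. Then $\phi+b$ is strictly positive on $\Omega_f$ and strictly negative on $\Gamma$. By continuity, it has the same signs on neighbourhoods of these sets. \qed

\end{document}
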